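# Optimal Reward Learning from Corrupted Human Feedback on Every Comparison Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) fits a reward to preference labels, some of which may be corrupted. For a tabular reward with $d$ degrees of freedom, $n$ comparisons and $s$ corrupted labels, Bukharin et al. proved that their estimator $R^3M$ has squared error $O((d+s)/n)$. We determine the minimax rate over bounded rewards for every fixed set of comparisons. The rate is $(d+\Phi(s))/n$, where $\Phi(s)$ is the largest value of $\min\{c,s^2/c\}$ over the cut sizes $c$ of the comparison graph. In particular, when the smallest cut has $k\ge s$ edges, the cost of corruption falls from $s$ to $s^2/k$. Computationally, our estimator runs in polynomial time and does not need to know $s$. Theoretically, it tolerates an adversary who sees all the clean labels, and it matches our lower bound with no logarithmic loss. We also give designs on which its error is $O(n^{-4/5})$, while $R^3M$ has error $\Omega(n^{-3/5})$ for every choice of regularization parameter.

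## 1 Introduction

Large language models and other AI systems are often aligned through reinforcement learning from human feedback (RLHF) [1]. Annotators compare pairs of responses, a reward is fitted to their choices under the Bradley–Terry (BT) model [2], and a policy is trained on the fitted reward. Errors in the labels are thus passed on to the policy.

Some of these errors are not random. A malicious annotator can decide which comparisons to falsify. Bukharin et al. [3] model such errors as a sparse perturbation of the BT model and propose an $\ell_1$-regularized maximum likelihood estimator, $R^3M$. Their main theorem bounds its squared error by $O((|\mathcal S||\mathcal A|+s)/n)$, where $\mathcal S$ and $\mathcal A$ are the state and action sets and $s$ of the $n$ labels are corrupted. This matches the clean rate only when $s=O(|\mathcal S||\mathcal A|)$, however large the dataset is.

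Such a bound gives no credit for redundancy. If two responses are compared $k$ times, then $s\le k$ false labels move their empirical win rate by at most $s/k$. The total squared error they cause is of order $s^2/k$, not $s$. In a general dataset the redundancy is indirect: a few direct comparisons may be backed by long chains of other comparisons. A likelihood fit relies on the direct comparisons because they have lower variance, and an adversary can exploit this.

To address this problem, we propose *cut-reweighted reward learning* (CRL). It starts from the maximum likelihood estimator (MLE) and makes one linear correction, designed from the comparison graph so that no label has much influence. We prove that on every graph its expected squared error is $O((d+\Phi(s))/n)$, where $d\le|\mathcal S||\mathcal A|$ and $\Phi(s)\le s$ is an explicit function of the cut sizes. We prove a matching lower bound on every graph. We also show that no analysis or tuning of $R^3M$ can give this rate.

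The main ingredient is a result on linear estimation. If all cuts have at least $k$ edges, then some weighted least squares fit has at most twice the optimal total variance, while each observation has squared influence at most $5/k$. Ordinary least squares can have influence of constant order on such graphs.

## 2 Related works

**Robust reward modeling.** The closest result is the main theorem of [3], which builds on the clean analyses in [4, 5]. Mandal et al. [6] study corrupted offline RLHF under coverage conditions. Zhou et al. [7] treat adversarial label corruption for linear rewards, and improve the dependence on the corruption level under uniform coverage. Weng et al. [8] obtain a squared error quadratic in the corruption rate when labels are contaminated independently at random, so that the adversary does not choose their positions. Di et al. [9] use an uncertainty-weighted MLE against adversarial feedback in dueling bandits. To our knowledge, the minimax rate for an arbitrary fixed design with adversarially placed corruptions was not known.

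**Robust ranking and regression.** Agarwal et al. [10] give a cut condition for identifiability of corrupted BT models, and an algorithm for random graphs. The papers [11, 12] consider an adversary who adds honest comparisons, and [11] responds by reweighting edges. In linear regression, a quadratic dependence on $s/n$ is attainable up to logarithms for Gaussian designs [13], while a linear dependence is unavoidable for the worst design [14]. We borrow several classical ideas: minimizing variance under an influence constraint [15], one-step correction of a pilot estimate [16], and Lepski's selection rule [17]. Our lower bound uses the principle of hiding a change of parameter inside the contamination [18].

**Cuts and effective resistances.** Removing small cuts to isolate well-connected pieces is familiar from [19]. High edge connectivity does not force small effective resistances, an obstacle studied in [20]. Goranci et al. [21] choose resistances that make electrical routing competitive up to a logarithmic factor, which is unavoidable for their objective. We optimize resistances for a different objective and lose only a constant. The resistance inequality that we start from (Lemma 6.1) is not new. It is implicit in Cinkir's work on the tau constant [22], and the forest identity behind it is treated in [23, 24]. Our contribution there is to derive the bounded-influence projection of Lemma 6.2 from it.

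## 3 Cut-reweighted reward learning from corrupted feedback

We describe the data, then the estimator, and then its computation.

### 3.1 Corrupted comparisons

We work in the tabular bandit setting of [3]. A reward is a vector $R\in\mathbb R^V$, where $V=\mathcal S\times\mathcal A$. For $i=1,\dots,n$, comparison $i$ involves two distinct elements $i^+,i^-\in V$ with the same state. The comparisons are fixed. Let $x_i=\mathbf 1_{i^+}-\mathbf 1_{i^-}$, let $X$ have rows $x_i^\top$, and put
$$
\Sigma_0=\frac1nX^\top X,\qquad \|R\|_{\Sigma_0}^2=\frac1n\|XR\|_2^2,\qquad d=\operatorname{rank}X\le|\mathcal S||\mathcal A|.
$$

Let $\sigma(z)=1/(1+e^{-z})$. The clean labels $y_i^\circ\in\{0,1\}$ are independent, with $\mathbb P(y_i^\circ=1)=\sigma(\langle x_i,R^*\rangle)$. An adversary who knows $R^*$, the design and $y^\circ$ changes at most $s$ labels, and we observe the result $y\in\{0,1\}^n$.

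The perturbed BT model of [3] has independent labels with
$$
\mathbb P(y_i=1)=\sigma(\langle x_i,R^*\rangle+\delta_i^*),\qquad \|\delta^*\|_0\le s,\quad\|\delta^*\|_\infty\le C,\tag{1}
$$
for a deterministic $\delta^*$ and a constant $C>0$. It is a special case of our model, since $y$ and $y^\circ$ can be coupled to agree wherever $\delta_i^*=0$.

The *comparison graph* $G$ is the multigraph on $V$ with one edge $\{i^+,i^-\}$ for each comparison. For $U\subseteq V$, let $\partial U$ be the set of edges with exactly one endpoint in $U$. A *cut* is a **nonempty** set of this form. Thus all cuts can be large even when $G$ is disconnected. For real $s\ge0$, define
$$
\Phi(s)=\max_{U:\,\partial U\ne\emptyset}\ \min\Big\{|\partial U|,\ \frac{s^2}{|\partial U|}\Big\}.\tag{2}
$$
Clearly $\Phi(s)\le s$, and $\Phi(\theta s)\le\theta^2\Phi(s)$ for $\theta\ge1$.

For a subgraph $H$, we write $X_H$ and $w_H$ for the restrictions of $X$ and of $w\in\mathbb R^n$ to its edges. The orthogonal projections onto the column spaces of $X$ and $X_H$ are $\Pi$ and $\Pi_H$. The standard basis vectors are $e_i$.

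### 3.2 Method

CRL takes a reward range $b>0$ and a confidence parameter $\tau\ge1$. Set
$$
\mathcal R_b^\infty=[-b/2,b/2]^V,\qquad \kappa=1/\sigma'(b)=2+2\cosh b,\qquad K=500\kappa^3 .
$$
The *levels* are $L_j=2^j(d+\tau)$ for $j=0,\dots,J$, where $J$ is the first index with $L_J\ge n$. Each level is a guess for the total squared error.

**Step 1: pilot.** Find $\tilde R\in\mathcal R_b^\infty$ that minimizes
$$
\mathcal L(R)=\sum_{i=1}^n\big[\log(1+e^{\langle x_i,R\rangle})-y_i\langle x_i,R\rangle\big]
$$
over $\mathcal R_b^\infty$ up to additive error $1$. Put $\tilde z=X\tilde R$ and
$$
w_i=\tilde z_i+\frac{y_i-\sigma(\tilde z_i)}{\sigma'(\tilde z_i)} .
$$

**Step 2: removal of small cuts.** For each level $L<n$, start from $G$ and repeatedly delete a smallest cut of the current graph. Stop just before the total number of deleted edges would exceed $L$. The remaining graph $H=H_L$ has at least one edge. Let $k_L$ be the size of its smallest cut, and put $\eta_L=\min\{1,L/(d\tau)\}$.

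**Step 3: correction.** If $L=L_J$ or $\eta_Lk_L\le L$, set $z^L=\tilde z$. Otherwise, using only the design, find a square matrix $A$ indexed by the edges of $H$ such that
$$
A\Pi_H=\Pi_H,\qquad\|A-\Pi_H\|_F^2\le2\eta_Ld,\qquad\max_i\|Ae_i\|_2^2\le\frac9{\eta_Lk_L}.\tag{3}
$$
Let $z^L$ equal $Aw_H$ on $H$ and $\tilde z$ on the deleted edges. The three constraints control bias, variance and influence, respectively.

**Step 4: selection.** Let $\hat L$ be the smallest level $L$ such that
$$
\|z^L-z^{L'}\|_2\le2K\sqrt{L'}\quad\text{for all levels }L'>L .
$$
Output the least squares fit $\hat R=X^\dagger z^{\hat L}$.

### 3.3 Computation

Step 1 is a smooth convex program over a box. There are $O(\log(2n))$ levels, and each needs at most $n$ rounds of minimum cut computations on connected components.

For Step 3, write $A=\Pi_H+Y(I-\Pi_H)$, which turns (3) into convex quadratic inequalities in $Y$. Lemma 6.2 shows that they are feasible even with the constants $2$ and $9$ replaced by $1$ and $5$. Whenever (3) is used, we have $1\le\eta_Lk_L\le n$ and $\eta_L\ge1/n$. The feasible set therefore contains a Frobenius ball of radius $0.4/\sqrt n$ whose center has norm at most $\sqrt n$, and the ellipsoid method finds a feasible point in polynomial time. For fixed $b$, the whole procedure is polynomial in $n$ and $|V|$.

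## 4 Theoretical analysis

We first recall the guarantee to be improved. Let $\mathcal R_B=\{R:\mathbf 1^\top R=0,\ \|R\|_2^2\le B\}$. The $R^3M$ estimator $(\check R,\check\delta)$ minimizes
$$
-\frac1n\sum_{i=1}^n\log\sigma\big((2y_i-1)\langle x_i,R\rangle+\delta_i\big)+\lambda\|\delta\|_1\quad\text{over }R\in\mathcal R_B,\ \delta\in\mathbb R^n.\tag{4}
$$
Under (1), with $R^*\in\mathcal R_B$, constants $B,C$ and $\lambda=1/n$, the main theorem of [3] states that with probability at least $1-e^{-\tau}$,
$$
\|\check R-R^*\|_{\Sigma_0}^2+\frac1n\|\check\delta-\delta^*\|_2^2=O\Big(\frac{|\mathcal S||\mathcal A|+\tau+s}n\Big).\tag{5}
$$

We use two assumptions.

**Assumption 4.1.** The observed labels differ from the clean labels in at most $s$ positions. The changes may depend on all the clean labels.

**Assumption 4.2.** $R^*\in\mathcal R_b^\infty$.

Both are weaker than their counterparts in [3]. In particular, $\mathcal R_B\subseteq\mathcal R_b^\infty$ for $b=2\sqrt B$.

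**Theorem 4.3 (Main theorem).** *Suppose Assumptions 4.1 and 4.2 hold, and let $C_b=126K^2$. For every design and every $\tau\ge1$, CRL satisfies*
$$
\|\hat R-R^*\|_{\Sigma_0}^2\le\frac{C_b}n\Big(d+\tau+\Phi(s)+\min\big\{s,\sqrt{\tau d\,\Phi(s)}\big\}\Big)\tag{6}
$$
*with probability at least $1-e^{-\tau}$. When run with $\tau=1$, it satisfies*
$$
\mathbb E\|\hat R-R^*\|_{\Sigma_0}^2\le C_b\,\frac{d+\Phi(s)}n.\tag{7}
$$

The proof is in Section 6. The next theorem shows that (7) is optimal on every design, even in the more restrictive model (1). It also shows that the last term of (6) is needed in general.

**Theorem 4.4 (Lower bounds).** *There is $c_0>0$, depending only on $b$ and $C$, such that the following hold. The suprema range over $R^*\in\mathcal R_b^\infty$ and $\delta^*$ as in (1), and $\bar R$ is any estimator.*

*(a) For every design and every integer $s\ge0$,*
$$
\sup\ \mathbb E\|\bar R-R^*\|_{\Sigma_0}^2\ge c_0\,\frac{d+\Phi(s)}n .
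$$
*If every cut has at least $\max\{d,s\sqrt d\}$ edges, the same holds over $R^*\in\mathcal R_B$, with $c_0$ depending on $B$ and $C$.*

*(b) For all integers $d,k,s\ge1$ and all $\tau\ge2$, there is a design of rank $d$ whose cuts all have at least $k$ edges, and on which*
$$
\sup\ \mathbb P\Big(\|\bar R-R^*\|_{\Sigma_0}^2\ge\frac{c_0}n\min\big\{s,\sqrt{\tau d\,s^2/k}\big\}\Big)>e^{-\tau}.
$$

Finally, the improvement requires a different estimator, even under the assumptions of [3].

**Proposition 4.5.** *Fix $B,C>0$. For infinitely many $n$, there are a design and an instance of (1) with $R^*=0$ on which CRL with $\tau=1$ satisfies*
$$
\mathbb E\|\hat R-R^*\|_{\Sigma_0}^2\le2C_b\,n^{-4/5},\qquad\text{while}\qquad\mathbb E\|\check R-R^*\|_{\Sigma_0}^2\ge c_1n^{-3/5}
$$
*for every choice of $\lambda>0$ in (4), even a data-dependent one. Here $c_1>0$ depends only on $B$ and $C$.*

Theorem 4.4 and Proposition 4.5 are proved in Appendix B.

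**Remark 4.6.** Since $\Phi(s)\le s$, the rate (6) is never worse than (5). If the smallest cut has $k$ edges, then $\Phi(s)\le s^2/k$, with equality for $s\le k$. The minimax rate in this range is therefore
$$
\frac dn+\frac{s^2}{kn}.
$$
The clean rate $d/n$ persists up to $s$ of order $\max\{d,\sqrt{dk}\}$. For example, if all pairs of actions in all states are compared equally often, then $k=2n/(|\mathcal S||\mathcal A|)$, and order $\sqrt n$ corruptions leave the rate unchanged. On a general design, the clean rate is attainable exactly when $\Phi(s)=O(d)$.

**Remark 4.7.** The two errors in (5) have to be separated, because the error in $\delta$ cannot be improved. The trivial estimate $\bar\delta=0$ has $\|\bar\delta-\delta^*\|_2^2\le C^2s$. For $s\le n$, every estimator has worst-case expected error of order at least $s$ (Appendix B.1). Pairing $\hat R$ with $\bar\delta=0$ thus recovers (5) and has the optimal order of expected error in each component.

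## 5 Discussions

**Scope of optimality.** As in [3], we treat the reward range as a constant. Our constant $C_b$ is of order $e^{6b}$, and we do not claim that this dependence is sharp. The lower bound for every design is over $\mathcal R_b^\infty$. Over the smaller class $\mathcal R_B$, we prove it only under the connectivity condition of Theorem 4.4(a). The last term of (6) is shown to be necessary for some design with each given $d$ and $k$, and it can be unnecessary for particular designs.

**Collecting preference data.** Without corruption, the minimax rate depends on the design only through $d$ and $n$. With corruption, it also depends on the cut sizes, and on nothing else. In particular, spectral expansion is not needed. Our proof uses the graph structure of tabular comparisons and does not cover general linear features.

## 6 Proof of Main Theorem

We state the lemmas here and prove them in Appendix A. Write $z^*=XR^*$.

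Let $H$ be a loopless multigraph whose edges have resistances $v_i>0$. Define its Laplacian, the effective resistance of edge $i$, and the sum of these resistances by
$$
\Lambda=\sum_{i\in H}\frac{x_ix_i^\top}{v_i},\qquad\omega_i=x_i^\top\Lambda^\dagger x_i,\qquad\Omega(v)=\sum_{i\in H}\omega_i .
$$
Large cuts do not make every leverage $\omega_i/v_i$ small. They do make a weighted average of the leverages small, for every choice of $v$.

**Lemma 6.1** (see [22–24]). *If every cut of $H$ has at least $k$ edges, then $\sum_i\omega_i^2/v_i\le4\Omega(v)/k$.*

Optimizing over $v$ turns this average bound into a bound on every influence.

**Lemma 6.2 (Bounded-influence projection).** *Suppose every cut of $H$ has at least $k$ edges, and let $d_H=\operatorname{rank}X_H$. For every $\eta\in(0,1]$ there is a matrix $A$ with*
$$
A\Pi_H=\Pi_H,\qquad\|A-\Pi_H\|_F^2\le\eta d_H,\qquad\max_i\|Ae_i\|_2^2\le\frac5{\eta k}.
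$$

Since $d_H\le d$, CRL is well defined. The next lemma relates Step 2 to $\Phi$.

**Lemma 6.3.** *If $L<n$ is a level and $s'\ge0$ satisfies $\Phi(s')\le L/2$, then $(s')^2\le L\max\{L,k_L\}$.*

The last lemma bounds the error at one level, including the error caused by linearizing $\sigma$ at a data-dependent pilot.

**Lemma 6.4.** *Suppose Assumptions 4.1 and 4.2 hold, and let $L<n$ be a level such that*
$$
s^2\le L\max\{L,\eta_Lk_L\}.\tag{8}
$$
*Then $\|z^L-z^*\|_2\le K\sqrt L$ with probability at least $1-3e^{-2-\tau-L/d}$.*

We now prove Theorem 4.3. Put
$$
\Gamma=d+\tau+\Phi(s)+\min\{s,\sqrt{\tau d\,\Phi(s)}\},
$$
and fix $x\ge2\Gamma$.

We first check that every level $L$ with $x\le L<n$ satisfies (8). This is clear if $s\le L$. If $s>L$, the minimum in $\Gamma$ must equal the square root, so $L\ge2\Phi(s)$ and $L^2\ge4\tau d\,\Phi(s)$. Hence $\eta_LL\ge2\Phi(s)$, and
$$
\Phi(s/\sqrt{\eta_L})\le\Phi(s)/\eta_L\le L/2 .
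$$
Lemma 6.3 gives $s^2\le L\max\{\eta_LL,\eta_Lk_L\}$, which implies (8).

Call a level $L$ *accurate* if $\|z^L-z^*\|_2\le K\sqrt L$. The top level is always accurate, because $\|\tilde z-z^*\|_2\le2b\sqrt n$ and $2b\le\kappa$. Let $L^\circ$ be the smallest level that is at least $x$, or $L_J$ if there is none. Since $L_0\le x$, we have $L^\circ\le2x$. Consecutive levels differ by at least $d$. By Lemma 6.4, the probability that some level $L\ge L^\circ$ is inaccurate is therefore at most
$$
3e^{-2-\tau}\sum_{l\ge0}e^{-x/d-l}\le e^{-\tau-x/d}.
$$

Suppose all these levels are accurate. By the triangle inequality, $L^\circ$ passes the test of Step 4, so $\hat L\le L^\circ$. Consequently,
$$
\|z^{\hat L}-z^*\|_2\le\|z^{\hat L}-z^{L^\circ}\|_2+\|z^{L^\circ}-z^*\|_2\le3K\sqrt{L^\circ}.
$$
Since $X(\hat R-R^*)=\Pi(z^{\hat L}-z^*)$, we have shown that
$$
\mathbb P\big(n\|\hat R-R^*\|_{\Sigma_0}^2>18K^2x\big)\le e^{-\tau-x/d}\qquad\text{for all }x\ge2\Gamma.\tag{9}
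$$
Taking $x=2\Gamma$ proves (6). Integrating (9) gives $n\,\mathbb E\|\hat R-R^*\|_{\Sigma_0}^2\le18K^2(2\Gamma+d)$. For $\tau=1$ we have $\Gamma\le3(d+\Phi(s))$, and (7) follows. ∎

## A Proofs of the lemmas for Theorem 4.3

### A.1 Proof of Lemma 6.1

Both sides add over connected components, so assume that $H$ is connected and has at least two vertices. Give a forest the weight $\prod_i v_i^{-1}$, with the product taken over its edges. For a nonempty vertex set $S$, let $N(S)$ be the total weight of the spanning forests in which every tree contains exactly one vertex of $S$. The matrix-tree theorem for principal minors [25] states that $N(S)$ is the determinant of $\Lambda$ with the rows and columns of $S$ removed. For a singleton $S$, this is the total weight $T$ of the spanning trees.

Fix a root $p_0$. Let $Q$ be the inverse of $\Lambda$ with row and column $p_0$ removed, padded with zeros at $p_0$. Jacobi's identity for complementary minors gives
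$$
\det Q[S,S]=N(S\cup\{p_0\})/T\qquad(p_0\notin S).\tag{10}
$$
We have $\Lambda Qx_i=x_i$, so $\omega_i=x_i^\top Qx_i$ for every choice of root. Choosing the root $i^-$ in (10) shows that $\omega_i=N(\{i^+,i^-\})/T$.

Let $F$ be the total weight of the spanning forests with two trees, divided by $T$. Each such forest separates the endpoints of at least $k$ edges of $H$. Hence
$$
\Omega(v)\ge kF.\tag{11}
$$

We now compute $F$. In a forest with two trees, the tree that avoids $p_0$ has one more vertex than it has edges. By (10), the forests in which this tree contains a vertex $p$ have total weight $TQ_{pp}$. If it contains edge $i$, deleting $i$ gives a forest counted by $N(\{p_0,i^+,i^-\})$, and this correspondence is a bijection. Therefore
$$
F=\sum_pQ_{pp}-\sum_i\frac{Q_{i^+i^+}Q_{i^-i^-}-Q_{i^+i^-}^2}{v_i}.\tag{12}
$$
The root and the edges touching it contribute zero, as they should.

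Put $f_i^\pm=Q_{i^\pm i^\pm}-Q_{i^+i^-}$, so that $\omega_i=f_i^++f_i^-$. For $p\ne p_0$ we have $(\Lambda Q)_{pp}=1$. Multiplying this identity by $Q_{pp}$ and summing over $p$ gives
$$
\sum_pQ_{pp}=\sum_i\frac{Q_{i^+i^+}f_i^++Q_{i^-i^-}f_i^-}{v_i}.
$$
Substitute this into (12) and use $Q_{i^\pm i^\pm}=f_i^\pm+Q_{i^+i^-}$. We obtain
$$
F=\sum_i\frac{(f_i^+)^2+(f_i^-)^2-f_i^+f_i^-}{v_i}=\sum_i\frac{\omega_i^2+3(f_i^+-f_i^-)^2}{4v_i}\ge\frac14\sum_i\frac{\omega_i^2}{v_i}.
$$
Together with (11), this proves the lemma. ∎

### A.2 Proof of Lemma 6.2

Take $v=\mathbf 1+u$ with $u\ge0$, and write $\Omega=\Omega(v)$. We have $\sum_i\omega_i/v_i=\operatorname{tr}(\Lambda^\dagger\Lambda)=d_H$. By Cauchy–Schwarz, the inequality $u_i\le v_i$, and Lemma 6.1,
$$
\Omega=d_H+\sum_i\frac{u_i\omega_i}{v_i}\le d_H+\Big(\|u\|_1\sum_i\frac{\omega_i^2}{v_i}\Big)^{1/2}\le d_H+2\sqrt{\frac{\|u\|_1\Omega}k}.
$$
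The last term is at most $\frac\eta{1+\eta}\Omega+\frac{1+\eta}{\eta k}\|u\|_1$. Rearranging and using $(1+\eta)^2\le4$, we get
$$
\Omega(\mathbf 1+u)\le(1+\eta)d_H+\frac4{\eta k}\|u\|_1.\tag{13}
$$

Let $\beta=5/(\eta k)$ and $\psi(u)=\Omega(\mathbf 1+u)-\beta\|u\|_1$. The kernel of $\Lambda$ equals $\ker X_H$ for all $v$, so $\Lambda^\dagger$ is smooth in $v$. By (13), $\psi(u)\to-\infty$ as $\|u\|_1\to\infty$. Hence $\psi$ attains its maximum over $u\ge0$, and this maximum is at most $(1+\eta)d_H$.

At a maximizer $u$, define the weighted least squares matrix
$$
A=X_H\Lambda^\dagger X_H^\top\operatorname{diag}(1/v_i).
$$
Then $AX_H=X_H\Lambda^\dagger\Lambda=X_H$, so $A\Pi_H=\Pi_H$. Differentiating $\Omega=\operatorname{tr}(X_H\Lambda^\dagger X_H^\top)$ gives
$$
\frac{\partial\Omega}{\partial v_i}=\frac{\|X_H\Lambda^\dagger x_i\|_2^2}{v_i^2}=\|Ae_i\|_2^2 .
$$
The first-order conditions at $u$ therefore say that $\|Ae_i\|_2^2\le\beta$ for all $i$, with equality whenever $u_i>0$.

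The function $\Omega$ is homogeneous of degree one in $v$. By Euler's identity,
$$
\Omega=\sum_i(1+u_i)\|Ae_i\|_2^2=\|A\|_F^2+\beta\|u\|_1 .
$$
Thus $\|A\|_F^2=\psi(u)\le(1+\eta)d_H$. Finally, any matrix with $A\Pi_H=\Pi_H$ satisfies
$$
\|A\|_F^2=\|A\Pi_H\|_F^2+\|A(I-\Pi_H)\|_F^2=d_H+\|A-\Pi_H\|_F^2.\tag{14}
$$
Hence $\|A-\Pi_H\|_F^2\le\eta d_H$. ∎

### A.3 Proof of Lemma 6.3

Let $W$ consist of the edges deleted in Step 2 together with a smallest cut of $H_L$. By the stopping rule, $L<|W|\le L+k_L$.

Deleting a cut disconnects the endpoints of each of its edges, and later deletions cannot reconnect them. So every edge of $W$ joins two different components of $G-W$. Include each of these components in $U$ independently with probability $1/2$. Then $\partial U\subseteq W$ in $G$, and $\mathbb E|\partial U|=|W|/2$. Hence $G$ has a cut of size $c$ with $L/2<c\le L+k_L$.

Since $\min\{c,(s')^2/c\}\le\Phi(s')\le L/2<c$, we conclude that $(s')^2\le cL/2\le L\max\{L,k_L\}$. ∎

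### A.4 Proof of Lemma 6.4

Write $y=\sigma(z^*)+\xi+o$, where $\xi=y^\circ-\sigma(z^*)$ and $o=y-y^\circ$. Then $\|o\|_1\le s$ and $\|o\|_2\le\sqrt s$. Scalar functions act entrywise, and $\odot$ is the entrywise product. Let $g=1/\sigma'=2+2\cosh$. On $[-b,b]$, both $g$ and $|g'|$ are at most $\kappa$.

We use the following result of [26]. If $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\nu^2\|u\|_2^2/2}$ for all $u$, then for a fixed matrix $M$ and $t>0$, with probability at least $1-e^{-t}$,
$$
\|M\xi\|_2^2\le\nu^2\big(\|M\|_F^2+2\sqrt t\,\|M^\top M\|_F+2t\|M\|_{\rm op}^2\big).
$$
Hoeffding's lemma gives $\nu=1/2$, and $\|M^\top M\|_F\le\|M\|_F\|M\|_{\rm op}$. Hence
$$
\mathbb P\big(\|M\xi\|_2>\|M\|_F+\sqrt t\,\|M\|_{\rm op}\big)\le e^{-t}.\tag{15}
$$
The pilot depends on $\xi$, so we also need a uniform bound.

**Lemma A.1.** *Fix a subgraph $H$, a matrix $A$ whose columns are indexed by the edges of $H$ and have norm at most $\alpha$, and $\rho,t>0$. Let $\mathcal T=\{z\in X\mathcal R_b^\infty:\|z-z^*\|_2\le\rho\}$ and $Z(z)=A[(g(z)-g(z^*))\odot\xi]_H$. With probability at least $1-e^{-t}$,*
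$$
\sup_{z\in\mathcal T}\|Z(z)\|_2\le12\alpha\kappa\rho\sqrt{d+t}.
$$

*Proof.* For fixed $z,z'\in\mathcal T$, we have $Z(z)-Z(z')=M\xi$ for a matrix with $\|M\|_{\rm op}\le\|M\|_F\le\alpha\kappa\|z-z'\|_2$.

Let $\mathcal N_0=\{z^*\}$. For $l\ge1$, let $\mathcal N_l$ be a maximal $2^{-l}\rho$-separated subset of $\mathcal T$. Since $\mathcal T$ lies in a $d$-dimensional ball of radius $\rho$, we have $|\mathcal N_l|\le(1+2^{l+1})^d\le e^{(l+2)d}$. Link each point of $\mathcal N_l$ to a point of $\mathcal N_{l-1}$ within distance $2^{1-l}\rho$.

Apply (15) to each such link with $t_l=t+l+(l+2)d$. The total failure probability is at most $\sum_{l\ge1}e^{-t-l}\le e^{-t}$. Also $t_l\le4l(d+t)$, so $1+\sqrt{t_l}\le3l\sqrt{d+t}$. Since $Z(z^*)=0$, summing along the links shows that every net point satisfies
$$
\|Z(z)\|_2\le\sum_{l\ge1}\alpha\kappa\,2^{1-l}\rho\cdot3l\sqrt{d+t}=12\alpha\kappa\rho\sqrt{d+t}.
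$$
The net points are dense in $\mathcal T$, and $Z$ is continuous. ∎

We return to Lemma 6.4. Put $\eta=\eta_L$, $k=k_L$, $t=2+\tau+L/d$ and $\bar s=\max\{s,L\}$. Since $L\ge d+\tau\ge2$ and $\eta d\tau\le L$,
$$
d\le L,\qquad t\le3L,\qquad t\eta d\le3\eta d\tau+\eta L\le4L.\tag{16}
$$
We use at most three events, each of probability at least $1-e^{-t}$. They depend only on $\xi$, so the argument holds for every action of the adversary.

**The pilot.** Let $\Delta=\tilde z-z^*$. Both $\tilde z$ and $z^*$ lie in $[-b,b]^n$, where $\sigma'\ge1/\kappa$. Taylor's theorem gives
$$
1\ge\mathcal L(\tilde R)-\mathcal L(R^*)\ge-\langle\xi+o,\Delta\rangle+\frac{\|\Delta\|_2^2}{2\kappa}.
$$
Since $\Delta=\Pi\Delta$, it follows that $\|\Delta\|_2\le2\kappa(\|\Pi\xi\|_2+\sqrt s+1)$. The first event, from (15), is $\|\Pi\xi\|_2\le\sqrt d+\sqrt t$. On this event, (16) gives
$$
\|\Delta\|_2\le\rho:=10\kappa\sqrt{\bar s}.\tag{17}
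$$
If $\eta k\le L$, then $z^L=\tilde z$, and (8) gives $\bar s=L$. In this case (17) proves the lemma.

**The correction.** Suppose now that $\eta k>L$. Then (8) gives $\bar s^2\le L\eta k$. The columns of $A$ have norm at most $\alpha=3/\sqrt{\eta k}$, and
$$
\alpha\bar s\le3\sqrt L.\tag{18}
$$
Decompose
$$
w-z^*=q+g(\tilde z)\odot o+g(z^*)\odot\xi+(g(\tilde z)-g(z^*))\odot\xi,
$$
where $q_i=g(\tilde z_i)\,[\sigma(z_i^*)-\sigma(\tilde z_i)+\sigma'(\tilde z_i)\Delta_i]$. Since $Az_H^*=z_H^*$, the error on $H$ is $A(w-z^*)_H$. We bound its four parts.

Taylor's theorem and $|\sigma''|\le1$ give $|q_i|\le\kappa\Delta_i^2$. By (17) and (18),
$$
\|Aq_H\|_2\le\alpha\|q\|_1\le\alpha\kappa\rho^2\le300\kappa^3\sqrt L .
$$
The corrupted labels contribute
$$
\|A[g(\tilde z)\odot o]_H\|_2\le\alpha\kappa s\le3\kappa\sqrt L .
$$
By (3) and (14), $\|A\|_F\le\sqrt{3d}$ and $\|A\|_{\rm op}\le1+\sqrt{2\eta d}$. The second event, from (15), together with (16), gives
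$$
\|A[g(z^*)\odot\xi]_H\|_2\le\kappa\big(\sqrt{3d}+\sqrt t+\sqrt{2t\eta d}\big)\le7\kappa\sqrt L .
$$
The third event is that of Lemma A.1. By (17) it applies to $\tilde z$. Since $d+t\le4\bar s$,
$$
\|Z(\tilde z)\|_2\le240\kappa^2\alpha\bar s\le720\kappa^2\sqrt L .
$$

Finally, at most $L$ edges were deleted, and the error on them has norm at most $2b\sqrt L\le\kappa\sqrt L$. Since $\kappa\ge4$,
$$
\|z^L-z^*\|_2\le(300\kappa^3+720\kappa^2+11\kappa)\sqrt L\le K\sqrt L .\qquad∎
$$

## B Proofs of the lower bounds

For laws $P,P'$ on a finite set, define the overlap $\operatorname{ov}(P,P')=\sum_y\min\{P(y),P'(y)\}=1-\mathrm{TV}(P,P')$. For any vectors $z,z'$ and any estimator $\bar z$,
$$
\mathbb E_P\|\bar z-z\|_2^2+\mathbb E_{P'}\|\bar z-z'\|_2^2\ge\tfrac12\|z-z'\|_2^2\,\operatorname{ov}(P,P').\tag{19}
$$
Let $P_z=\bigotimes_i\mathrm{Ber}(\sigma(z_i))$. Since $\sigma'\le1/4$, we have $\mathrm{KL}(P_z\|P_{z'})\le\|z-z'\|_2^2/8$. The standard inequalities $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\operatorname{ov}\ge\frac12e^{-\mathrm{KL}}$ [27, Chapter 2] give
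$$
\operatorname{ov}(P_z,P_{z'})\ge\max\Big\{1-\tfrac14\|z-z'\|_2,\ \tfrac12e^{-\|z-z'\|_2^2/8}\Big\}.\tag{20}
$$

**Lemma B.1.** *Let $0<a\le\min\{1,C\}$, $0<h\le a/4$ and $s\ge1$. Let $I$ be a set of edges with $|I|h\le as/4$, and let $z\in\{-h,h\}^I$. There is a random $\delta$, supported on $I$ and always satisfying the constraints in (1), with the following property. Under $R^*=0$ and $\delta^*=\delta$, the mixture law of $(y_i)_{i\in I}$ has overlap at least $2/3$ with $P_z$.*

*Proof.* Put $\pi=\tanh(h/2)/\tanh(a/2)$. Since $\tanh(a/2)\ge0.46a$ for $a\le1$, we have $\pi\le4h/(3a)\le1/3$. Independently for each $i\in I$, set $\delta_i=a\operatorname{sign}(z_i)$ with probability $\pi$, and $\delta_i=0$ otherwise. As $\sigma(x)=\frac12+\frac12\tanh(x/2)$, the mixture law is exactly $P_z$.

We have $\mathbb E\|\delta\|_0\le s/3$, so $\mathbb P(\|\delta\|_0>s)\le1/3$. Conditioning on $\|\delta\|_0\le s$ changes the law of the labels by at most $1/3$ in total variation. ∎

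### B.1 Proof of Theorem 4.4(a)

Let $a=\min\{1,b/2,C\}$ and $\bar z=X\bar R$.

**The term $d$.** We use Assouad's method. Split the non-isolated vertices according to a maximum cut, and let $U$ be the larger side. Then $|U|\ge d/2$. For $p\in U$, let $E_p$ be the set of cut edges at $p$. These sets are disjoint, and $|E_p|\ge\deg(p)/2$ because the cut is maximum.

Take $\delta^*=0$. For $\zeta$ uniform on $\{0,1\}^U$, set $R^*_p=a\zeta_p/\sqrt{\deg p}$ on $U$, and $R^*_p=0$ elsewhere. Changing one bit $\zeta_p$ moves $XR^*$ by squared distance $a^2$, of which at least $a^2/2$ is on $E_p$. By (20), the two laws have overlap at least $3/4$. By (19), the average squared error on $E_p$ is at least $3a^2/32$. Summing over $p$ gives
$$
\sup\ \mathbb E\|\bar z-XR^*\|_2^2\ge3a^2d/64 .
$$

**The term $\Phi(s)$.** Assume $s\ge1$, since $\Phi(0)=0$. Let $\partial U$ attain (2), where $U$ contains no isolated vertex. Put
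$$
h=\frac a4\min\Big\{1,\frac s{|\partial U|}\Big\},\qquad R'=h\mathbf 1_U .
$$
Then $XR'$ equals $\pm h$ on $\partial U$ and vanishes elsewhere, and $\|XR'\|_2^2=a^2\Phi(s)/16$.

Compare the instance $R^*=R'$, $\delta^*=0$ with the mixture given by $R^*=0$ and Lemma B.1 for $I=\partial U$. In both cases the labels outside $I$ are fair coins, independent of the rest. The overlap is therefore at least $2/3$, and (19) gives
$$
\sup\ \mathbb E\|\bar z-XR^*\|_2^2\ge a^2\Phi(s)/96 .
$$
The two bounds together give the lower bound $a^2(d+\Phi(s))/(192n)$.

**The class $\mathcal R_B$.** Suppose all cuts have at least $k\ge\max\{d,s\sqrt d\}$ edges. There are at most $2d$ non-isolated vertices, and each has degree at least $k$. The rewards used above thus have squared norm at most $2da^2/k\le2a^2$ and $2d(as/(4k))^2\le a^2$, respectively. Take $a=\min\{1,C,\sqrt{B/2}\}$ and subtract from each reward its mean. This leaves $XR$ unchanged and puts the reward in $\mathcal R_B$. ∎

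For Remark 4.7, apply the same hypercube argument with $R^*=0$ and $\delta^*$ uniform on $\{0,a\}^s\times\{0\}^{n-s}$. By (19) and (20), each of the first $s$ coordinates contributes at least $3a^2/16$ to the average of $\mathbb E\|\bar\delta-\delta^*\|_2^2$.

### B.2 Proof of Theorem 4.4(b)

Let $G(d,k,m)$ be the following design with one state and actions $0,\dots,d$. Each pair of consecutive actions is compared $k$ times. There are $m$ further comparisons, called *shortcuts*, with $i^+=d$ and $i^-=0$. The rank is $d$, and every cut has at least $k$ edges. Define the reward
$$
R^h_j=h\,(j/d-1/2),\qquad j=0,\dots,d .
$$
The vector $z^h=XR^h$ equals $h$ on the shortcuts, and its restriction to the other edges has squared norm $kh^2/d$.

Take $a=\min\{1,b/2,C\}$ and
$$
\theta=\min\{1,\sqrt{\tau d/k}\},\qquad m=\lceil s/\theta\rceil,\qquad h=a\theta/8 .
$$
Then $mh\le as/4$. Compare the instance $R^*=R^h$, $\delta^*=0$ with the mixture given by $R^*=0$ and Lemma B.1 on the shortcuts.

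Under both laws, the shortcut labels are independent of the other labels. The overlap is at least $2/3$ on the shortcuts. By (20), it is at least $\frac12e^{-\tau/512}$ on the other edges. The overlap of two product laws is at least the product of the overlaps of their factors, so the total overlap is at least $\frac13e^{-\tau/512}$.

No estimate is at distance less than $\|z^h\|_2/2$ from both $0$ and $z^h$. Under one of the two laws, the squared error of $X\bar R$ is therefore at least
$$
\|z^h\|_2^2/4\ge mh^2/4\ge a^2s\theta/256
$$
with probability at least $\frac16e^{-\tau/512}$. This probability exceeds $e^{-\tau}$ for $\tau\ge2$. If that law is the mixture, the same holds for one of its components. Since $s\theta=\min\{s,\sqrt{\tau ds^2/k}\}$, both parts of the theorem hold with $c_0=a^2/256$. ∎

### B.3 Proof of Proposition 4.5

For an integer $N\ge2$, use $G(d,k,m)$ with
$$
d=N^2,\qquad s=N^5,\qquad m=N^6,\qquad k=N^8,\qquad n=N^{10}+N^6 .
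$$
Let $R^*=0$, and let $\delta_i^*=C$ on $s$ shortcuts and $\delta_i^*=0$ elsewhere. Since $\Phi(s)\le s^2/k=N^2$, (7) bounds the risk of CRL by $2C_bN^2/n\le2C_bn^{-4/5}$.

For $R^3M$, put $\epsilon_i=2y_i-1$ and $\mu=n\lambda$. Minimizing (4) over $\delta$ shows that $\check R$ minimizes $\sum_i\varphi(\epsilon_i\langle x_i,R\rangle)$ over $\mathcal R_B$, where
$$
\varphi(z)=\min_\delta\{-\log\sigma(z+\delta)+\mu|\delta|\}.
$$
The inner minimizer is $0$ if $\mu\ge1$, and $\max\{\log(1/\mu-1)-z,0\}$ otherwise. Hence $\varphi'(z)=-\min\{\sigma(-z),\mu\}$. With $\nu=\min\{1/2,\mu\}$, this derivative is nondecreasing, is $\nu$-Lipschitz, and equals $-\nu$ at $0$. Therefore
$$
-\nu z\le\varphi(z)-\varphi(0)\le-\nu z+\nu z^2/2.\tag{21}
$$

Let $\vartheta=\tanh(C/2)$, $a=\min\{\vartheta/2,\sqrt B\}$ and $h=a/N$. The reward $R^h$ has mean zero and $\|R^h\|_2^2\le(d+1)h^2/4\le B$, so it is feasible. Write $\check z=X\check R$. Comparing the objective at $\check R$ and at $R^h$ through (21), and dividing by $\nu$, gives
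$$
\langle\epsilon,\check z\rangle\ge\langle\epsilon,z^h\rangle-\tfrac12\|z^h\|_2^2 .
$$
This holds for every outcome and every $\lambda>0$.

The vector $\mathbb E\epsilon$ equals $\vartheta$ on the corrupted shortcuts and vanishes elsewhere. Also $\|z^h\|_2^2=2mh^2$. Thus
$$
\mathbb E\langle\Pi\epsilon,\check z\rangle=\mathbb E\langle\epsilon,\check z\rangle\ge\vartheta sh-mh^2\ge a^2N^4 .
$$
A unit vector in the column space of $X$ is constant on the $m$ shortcuts, so its entries there have size at most $1/\sqrt m$. Hence $\|\Pi\,\mathbb E\epsilon\|_2^2\le s^2/m=N^4$. The $\epsilon_i$ are independent with variance at most $1$, so $\mathbb E\|\Pi\epsilon\|_2^2\le N^4+d\le2N^4$.

Cauchy–Schwarz now gives $\mathbb E\|\check z\|_2^2\ge a^4N^4/2$. Since $n\le2N^{10}$,
$$
\mathbb E\|\check R-R^*\|_{\Sigma_0}^2\ge\frac{a^4N^4}{2n}\ge\frac{a^4}3\,n^{-3/5}.\qquad∎
$$
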